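# A Short Proof of the Power Law for Branching Compression Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Franz states that the algorithmic information between two leaves of a branching compression hierarchy is bounded by a power law in their distance. We give a short proof that needs neither the theory of incremental compression nor the symmetry of information. It rests on one observation: for prefix complexity, two long strings are never independent. Under the assumptions of the theorem, therefore, either the common ancestor of the leaves is short and they share almost nothing, or the features below it are short and the entire complexity of a leaf obeys the power law. The additive constant is independent of the hierarchy and of its height.

**Keywords:** Hierarchical compression · Prefix complexity · Algorithmic independence · Power laws

## 1 Introduction

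A learner that can find short descriptions of its observations can also predict them [1]. Since shortest descriptions cannot be computed in general, one looks for classes of data that are easier to compress and still resemble what nature provides. Franz proposed compressing a string one feature at a time [2] and then arranged the features in a tree, called a branching compression hierarchy (BCH) [3]. His main theorem [3, Theorem 1] connects this model to the power laws seen in natural data: the information in one leaf about another is at most a negative power of their distance times the complexity of their common ancestor. Lin and Tegmark [4] had obtained a similar law for Shannon information in probabilistic grammars.

The proof in [3], which is the only one we know of, tracks the information in the ancestor down the tree. It relies on three ingredients:

- The splitting $K(f(p))=l(f)+K(p)+O(1)$ for shortest features, imported from [2]. The later treatment by Franz, Antonenko and Soletskyi states it in general only with a logarithmic error [5, Theorems 3.1 and 3.4].
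- A conditional version of this splitting. It is justified on the ground that conditioning creates no dependence, which is false for general strings: condition two independent random strings on their bitwise sum.
- The conditional symmetry of information, which is used to pass from the ancestor to the other leaf.

In this paper we prove the theorem without any of the three. Their place is taken by one elementary coding lemma, proved below from Kraft's inequality.

## 2 Preliminaries

Binary strings are identified with the numbers $0,1,2,\dots$ in length-lexicographic order, and $l(x)$ is the length of $x$. A computable function is identified with the string that encodes it. A function $f$ is a *feature* of $x$ with *parameter* $p$ if $f(p)=x$ and $l(f)+l(p)<l(x)$. The sign $\overset{+}{\le}$ denotes an inequality up to an additive constant independent of all variables.

A *prefix machine* is a partial computable function $M(z|a)$ whose halting programs $z$ form a prefix-free set for each condition $a$. We fix an optimal prefix machine $U$ and let $K(y|a)$ be the least length of a program $z$ with $U(z|a)=y$. Optimality means that $K(M(z|a)\,|\,a)\overset{+}{\le}l(z)$ for each fixed prefix machine $M$. An empty condition is omitted, and $K(x,y)$ is the complexity of the pair. As in [3], the information in $a$ about $y$ is

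$$I(a:y)\equiv K(y)-K(y|a).$$

In particular, $I(a:y)\le K(y)$. We use Kraft's inequality, $\sum_z 2^{-l(z)}\le1$ for a prefix-free set, the bound $K(a|a)=O(1)$, and

$$K(y|a)\overset{+}{\le}K(y)\overset{+}{\le}K(a,y)\overset{+}{\le}K(a)+K(y|a),\qquad K(f(p))\overset{+}{\le}K(f)+K(p). \tag{2.1}$$

These inequalities follow by ignoring an input or an output, or by running two programs in succession [6, Chap. 3].

## 3 Short Features Create Power Laws

The idea is as follows. Each level of the hierarchy keeps a fraction of the complexity of the level above and adds at most the complexity of one feature. If the features are short, a leaf is exponentially simpler than its ancestor, up to an additive term, and no string can hold more information about the leaf than the leaf contains. As in [3,4], exponential decay in the height then becomes a power law in the distance. So the main task is to see why the features are short. We first recall the setting of [3].

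**Definition 1 (Branching compression hierarchy).** *A BCH is an ordered tree with a string at every node, whose leaves $x_1,x_2,\dots$ lie at equal depth and are numbered from left to right. Along every path $q_h,\dots,q_0$ from a node of height $h$ to a leaf,*

$$q_{m-1}=f_m(p_m),\qquad 1\le m\le h,$$

*where $f_m$ is a shortest feature of $q_{m-1}$ and its parameter $p_m$ is a substring of $q_m$. The **information dissipation rate** at level $m$ is $\alpha_m\equiv K(p_m)/K(q_m)$.*

The theorem has three assumptions. In [3] the first two are formulated for a root $q_h$ and then applied to the common ancestor of an arbitrary pair of leaves. Accordingly, $q_h$ ranges over the inner nodes, the path over all paths from $q_h$ to a leaf, and $m$ over $1,\dots,h$.

- **(A1)** Information is spread uniformly: $K(p_m|q_h)/K(q_m|q_h)=\alpha_m$.
- **(A2)** A node has no information about the features below it: $I(q_h:f_m)=0$.
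- **(A3)** Distinct leaves are independent given their lowest common ancestor $q_h$: $K(x_i,x_j|q_h)=K(x_i|q_h)+K(x_j|q_h)$.

Fix two leaves $x_i,x_j$ at distance $d_{ij}\equiv|i-j|\ge1$, and consider the path from their lowest common ancestor $q_h$ to $q_0=x_j$. The average branching factor $\bar b$ is the geometric mean of the average branching factors of the $h$ levels of the subtree at $q_h$. This subtree has $\bar b^{\,h}$ consecutive leaves, so $d_{ij}<\bar b^{\,h}$. Put

$$\nu_m\equiv\log_{\bar b}(1/\alpha_m),\qquad \langle\nu\rangle\equiv\frac1t\sum_{1\le m\le t}\nu_m ,$$

where $t>0$ is any real number with $\log_{\bar b}d_{ij}\le t\le h$. The choice $t=h$ averages over the whole path, while $t=\log_{\bar b}d_{ij}$ gives the average that appears in the proof in [3]. Our results hold for every such $t$.

The following lemma explains the strength of (A2).

**Lemma 1 (Long strings are never independent).** *For every $e\ge0$ there is an $N$ such that $I(a:y)\le e$ implies $l(a)\le N$ or $l(y)\le N$.*

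The reason is that the halting programs can be recoded, at a cost of one bit each, so that the codewords converge to the halting probability $\Omega$. All late codewords then begin alike, and any large number suffices to find this common beginning. The recoding is the classical interval code of Gilbert and Moore [7], also known as Shannon–Fano–Elias coding. That knowledge of $\Omega$ shortens almost all descriptions is a known idea: it appears, for oracles, in Miller's characterization of the weakly low for $K$ sets [8]. Lemma 1 is a version for finite conditions and may well be folklore.

**Theorem 1 (Power law information decay [3, Theorem 1]).** *Let a BCH satisfy (A1)–(A3), with all $\nu_m>0$. Then any two leaves $x_i,x_j$, $i\ne j$, with lowest common ancestor $q_h$ satisfy*

$$I(x_i:x_j)\overset{+}{\le}K(q_h)\cdot d_{ij}^{-\langle\nu\rangle}. \tag{3.1}$$

*The additive constant is the same for all hierarchies and all pairs of leaves.*

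## 4 The Power Law Survives Weaker Assumptions

This section records a by-product and is not needed for Theorem 1. Our proof uses (A1) and the strict inequality $\alpha_m<1$ for one purpose only, namely to bound

$$S\equiv1+\alpha_1+\alpha_1\alpha_2+\dots+\alpha_1\cdots\alpha_{h-1}.$$

This sum measures how constant errors accumulate along the path. An error of order $S$ is also implicit in the recursion [3, Eq. (A.1)]. If all $\alpha_m\le1$ then $S\le h$, and if all $\alpha_m\le\alpha<1$ then $S\le1/(1-\alpha)$.

Features can also be short for a different reason. By [5, Lemma 2.2], there are a constant $C$ and a string of length $C$ that is a feature of every $x$ with $K(x)<l(x)-C$.

**Corollary 1 (Fewer assumptions).** *Fix two leaves of a BCH as above, with $0<\alpha_m\le1$ along the path. Then*

$$I(x_i:x_j)\le K(q_h)\cdot d_{ij}^{-\langle\nu\rangle}+O(S)$$

*holds under either of the following conditions:*

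1. *(A2) and (A3) hold for this one pair and its ancestor $q_h$, up to an additive error $e$. The implied constant then depends on $e$.*
2. *$K(q_m)<l(q_m)-C$ for $0\le m<h$.*

## 5 Discussion

We have derived the power law from upper bounds on description lengths alone. The proof of Theorem 1 never uses that the $f_m$ are shortest features, so it applies to arbitrary computable functions on the edges.

The argument also shows what the theorem means. Unless the ancestor is one of finitely many strings, (A2) confines the features below it to a fixed finite set. The bound then holds for $K(x_j)$ itself, and the conditional independence of the leaves plays no role.

Lemma 1 concerns independence up to a constant, which is the precision used in [3]. Allowing logarithmic errors in (A2) would admit long features and lead to a different statement. We make no claim about that statement beyond the compressible case in Corollary 1.

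## A Proofs

*Proof (Lemma 1).* Enumerate the halting programs $z_0,z_1,\dots$ of $U$ with empty condition, effectively and without repetition. Starting at $0$, lay half-open intervals of lengths $2^{-l(z_n)}$ end to end. By Kraft's inequality they fit into $[0,1)$. The $n$th interval contains a dyadic interval $[0.w_n,\;0.w_n+2^{-l(w_n)})$ with $l(w_n)=l(z_n)+1$, and we take the leftmost one. The words $w_n$ are computable from $n$, form a prefix-free set and increase lexicographically. Their lengths tend to infinity. Hence, for every $k$, their first $2k$ bits are eventually constant, say for $n\ge n_k$.

Define a machine $M$ as follows. On program $1^k0v$ and condition $a$, read as a number, it takes the first $2k$ bits $u$ of $w_a$, searches for an $n$ with $w_n=uv$, and outputs $U(z_n)$. If either step fails, it does not halt. This is a prefix machine, because $a$ and $k$ determine $u$ and the $w_n$ are prefix-free.

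Suppose that $a\ge n_k$ and that $y$ has a shortest program $z_n$ with $n\ge n_k$. For fixed $k$ this excludes only finitely many $a$ and finitely many $y$. Now $w_a$ and $w_n$ share their first $2k$ bits, so $M$ produces $y$ from $a$ by a program of length

$$(k+1)+(K(y)+1-2k)=K(y)-k+2.$$

Thus $I(a:y)\ge k-O(1)$, with a constant independent of $k$. Choose $k$ so large that this exceeds $e$, and let $N$ bound the lengths of the excluded strings. □

*Proof (Theorem 1).* Take $N$ from Lemma 1 with $e=0$. By (A2), either $l(q_h)\le N$, or $l(f_m)\le N$ for all $m\le h$.

In the first case $K(q_h)=O(1)$, so (2.1) and (A3) give

$$K(x_i)+K(x_j)\overset{+}{\le}K(x_i|q_h)+K(x_j|q_h)=K(x_i,x_j|q_h)\overset{+}{\le}K(x_i)+K(x_j|x_i).$$

Hence $I(x_i:x_j)\overset{+}{\le}0$, which implies (3.1).

In the second case (2.1) gives $K(q_{m-1})\le K(p_m)+c=\alpha_mK(q_m)+c$ for a constant $c$. Iterating from the leaf upwards,

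$$I(x_i:x_j)\le K(x_j)\le K(q_h)\,\alpha_1\cdots\alpha_h+cS,\qquad S=\sum_{m=0}^{h-1}\alpha_1\cdots\alpha_m. \tag{A.1}$$

Since $\alpha_m\le1$ and $\bar b^{\,t}\ge d_{ij}$,

$$\alpha_1\cdots\alpha_h\le\prod_{1\le m\le t}\alpha_m=\bar b^{\,-t\langle\nu\rangle}\le d_{ij}^{-\langle\nu\rangle}. \tag{A.2}$$

It remains to bound $S$. By (A1) at the node $q_m$, we have $\alpha_m=K(p_m|q_m)/K(q_m|q_m)$. This is a ratio of integers whose denominator is at most the constant $c'\equiv\max_aK(a|a)$, and it is less than $1$ because $\nu_m>0$. Therefore $\alpha_m\le1-1/c'$, and the geometric series gives $S\le c'$. □

*Proof (Corollary 1).* Under condition 1, take $N$ from Lemma 1 for the given $e$ and repeat the preceding proof through (A.2). The first case gains an additive error $e$, which is absorbed because $S\ge1$. Under condition 2, each $q_{m-1}$ has a feature of length $C$, so its shortest feature satisfies $l(f_m)\le C$. Then (A.1) and (A.2) apply directly. □
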